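# A SHORT PROOF OF THE OPTIMALITY THEOREMS FOR ONE-PARAMETER RELAXATION METHODS FOR SINGULAR SADDLE POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yun found the optimal parameters of two one-parameter relaxation (OPR) methods for consistent singular saddle point problems with symmetric positive definite leading block and preconditioner. He also showed that, after the preconditioner is scaled, both methods attain the optimal semi-convergence factor of the parameterized Uzawa method. We give a short self-contained proof of these results. One argument covers both methods and every nonzero constraint block, whatever its rank. Optimality follows from the sign of one quadratic polynomial at one point.

*2010 Mathematics Subject Classification.* 65F10, 65F50.

*Key words and phrases.* singular saddle point problem, relaxation method, semi-convergence, optimal parameter, scaled preconditioner.

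## 1. Introduction

This paper concerns relaxation methods for a consistent linear system

$$\begin{pmatrix} A & B \\ -B^T & 0 \end{pmatrix} \begin{pmatrix} x \\ y \end{pmatrix} = \begin{pmatrix} b \\ -q \end{pmatrix}, \tag{1}$$

in which $A\in\mathbb{R}^{m\times m}$ is symmetric positive definite, $B\in\mathbb{R}^{m\times n}$ is nonzero, and $m\ge n$. Discretized Stokes equations and constrained least squares problems are typical sources of such systems.

If $\operatorname{rank}B=n$, then (1) is nonsingular. For this case Golub, Wu and Yuan [5] studied the SOR-like method. Bai, Parlett and Wang [3] introduced the two-parameter GSOR method, also called the parameterized Uzawa (PU) method, and optimized it.

If $\operatorname{rank}B<n$, then (1) is singular and the appropriate notion is semi-convergence. Zheng, Bai and Yang [13] analyzed the PU method in this case, Zhang, Lu and Wei [12] treated Uzawa methods, and Hadjidimos [7] approached the problem through second-order stationary iterations. Yun [11] considered two one-parameter versions of PU, named OPR-A and OPR-B. His main results are their semi-convergence intervals (Theorems 3.10 and 3.14 of [11]), their optimal parameters (Theorems 3.11 and 3.15), and their acceleration by scaling (Theorems 3.13 and 3.16). His proof starts with the nonsingular case, where the modulus of the explicit roots of a quadratic is differentiated for each method. It then uses eigenvector and index lemmas based on [12], and a reduction of the singular case to the nonsingular one.

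The same quadratic governs Polyak's heavy ball method [9], and the shortest arguments we know for it come from that literature. Goujaud, Taylor and Dieuleveut [6, §2.1] give the rate on three parameter regions and describe its triangular level sets. Such constraints also follow from the Schur–Cohn test on a disc of variable radius, as in Hernanz [8, Lemma 1]. Arjevani, Shalev-Shwartz and Shamir [1] bound the largest root of a polynomial from below by means of its value at $1$.

Our aim is to prove all six of Yun's theorems without a formula for the rate away from the optimum, and without its level sets. At the claimed optimum $\omega_o$, one of the quadratics has a double root $\lambda_o$. For $\omega<\omega_o$ the product of its roots is too large. For $\omega>\omega_o$ its value at $\lambda_o$ is negative, so it has a root of larger modulus. This settles both methods together and also proves that the optimum is unique.

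The formulas are Yun's, and the tools are classical. The singular value decomposition used below appears in the analysis of another method by Bai, Golub and Pan [2]. The occurrence of a double root at the optimum is familiar from Young's SOR theory [10]. Our contribution is the short common proof.

Section 2 collects elementary facts, and Section 3 contains the theorems and proofs. Section 4 compares the formulas with the data in [11], and Section 5 concludes.

## 2. Preliminaries for semi-convergence analysis

Write $\sigma(T)$ for the spectrum of a square matrix $T$. We call $T$ *semi-convergent* if $\lim_k T^k$ exists. Its *pseudo-spectral radius*, or semi-convergence factor, is

$$\nu(T)=\max\{|\lambda| : \lambda\in\sigma(T),\ \lambda\ne1\}.$$

An iteration $z_{k+1}=Tz_k+g$ with a fixed point $z_*$ satisfies $z_k-z_*=T^k(z_0-z_*)$. It therefore converges to a fixed point from every $z_0$ exactly when $T$ is semi-convergent. We use the standard fact that a matrix without the eigenvalue $1$ is semi-convergent exactly when its spectral radius is less than $1$.

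For a polynomial $p$, let $R(p)$ be the largest modulus of its roots. Part (c) below is the usual stability criterion [10]. It is needed only for the semi-convergence intervals.

**Lemma 2.1.** *Let $p(\lambda)=\lambda^2-a\lambda+c$ with $a,c$ real.*

(a) *$R(p)^2\ge|c|$, with equality if $a^2-4c\le0$.*

(b) *If $\lambda_0$ is real and $p(\lambda_0)<0$, then $R(p)>|\lambda_0|$.*

(c) *$R(p)<1$ if and only if $c<1$, $p(1)>0$ and $p(-1)>0$.*

*Proof.* (a) The roots have product $c$, and they are complex conjugates when $a^2-4c\le 0$.

(b) There is a real root on each side of $\lambda_0$.

(c) If $R(p)<1$, then $\pm1$ are not roots, and (a) and (b) give the three inequalities. Conversely, assume the inequalities. Nonreal roots have modulus $\sqrt c<1$. If the roots are real, then $p(\pm1)>0$ puts both in the same one of the intervals $(-\infty,-1)$, $(-1,1)$, $(1,\infty)$, and $c<1$ excludes the outer two. □

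## 3. Semi-convergence and acceleration of the OPR methods

Fix a symmetric positive definite preconditioner $Q\in\mathbb{R}^{n\times n}$. For $\omega,\tau>0$, the PU method is

$$\begin{aligned} x_{k+1}&=(1-\omega)x_k+\omega A^{-1}(b-By_k),\\ y_{k+1}&=y_k+\tau Q^{-1}(B^Tx_{k+1}-q). \end{aligned} \tag{2}$$

Its fixed points are the solutions of (1), and we denote its iteration matrix by $T_{\omega,\tau}$. The **OPR-A** method is the case $\tau=1/\omega$, and the **OPR-B** method is the case $\tau=1$.

Put $\ell=\operatorname{rank}B\ge1$. The matrix $Q^{-1}B^TA^{-1}B$ is similar to $C^TC$, where $C=A^{-1/2}BQ^{-1/2}$. Its nonzero eigenvalues $\mu_1,\dots,\mu_\ell$ are thus the squares of the positive singular values of $C$. Let $\mu_{\min}$ and $\mu_{\max}$ be the smallest and largest of them. Define

$$p_\mu(\lambda)=\lambda^2-(2-\omega-\omega\tau\mu)\lambda+1-\omega, \qquad R=\max_{1\le j\le \ell} R(p_{\mu_j}).$$

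We begin by reducing the iteration to these quadratics.

**Lemma 3.1.** *For all $\omega,\tau>0$ we have $R\le\nu(T_{\omega,\tau})\le\max\{R,R^2\}$. The matrix $T_{\omega,\tau}$ is semi-convergent if and only if $R<1$, and then $\nu(T_{\omega,\tau})=R$.*

*Proof.* Let $C=W\Sigma V^T$ be a singular value decomposition with $\Sigma_{jj}=\sqrt{\mu_j}$ for $j\le\ell$. In the variables $u=W^TA^{1/2}x$ and $v=V^TQ^{1/2}y$, the homogeneous part of (2) reads

$$u_{k+1}=(1-\omega)u_k-\omega\Sigma v_k,\qquad v_{k+1}=v_k+\tau\Sigma^Tu_{k+1}.$$

Pair the $j$th coordinates of $u$ and $v$ for $j\le \ell$. This shows that $T_{\omega,\tau}$ is similar to

$$H_1\oplus\cdots\oplus H_\ell\oplus(1-\omega)I_{m-\ell}\oplus I_{n-\ell},\qquad H_j=\begin{pmatrix}1-\omega&-\omega\sqrt{\mu_j}\\ \tau(1-\omega)\sqrt{\mu_j}&1-\omega\tau\mu_j\end{pmatrix}.$$

The characteristic polynomial of $H_j$ is $p_{\mu_j}$, and $p_{\mu_j}(1)=\omega\tau\mu_j>0$. Hence the eigenvalue $1$ can occur only in the final identity block, and semi-convergence is equivalent to $\nu(T_{\omega,\tau})<1$. Since $|1-\omega|\le R^2$ by Lemma 2.1(a), all the assertions follow. □

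The semi-convergence intervals can now be read off.

**Theorem 3.2.** *Let $\omega>0$. The OPR-A method is semi-convergent if and only if $\omega<2-\mu_{\max}/2$. The OPR-B method is semi-convergent if and only if $\omega<4/(2+\mu_{\max})$.*

*Proof.* We have $1-\omega<1$, $p_{\mu_j}(1)>0$ and $p_{\mu_j}(-1)=4-2\omega-\omega\tau\mu_j$. By Lemma 2.1(c), $R<1$ is equivalent to $2\omega+\omega\tau\mu_{\max}<4$. Put $\tau=1/\omega$ or $\tau=1$. □

(In the excluded case $B=0$ we have $T_{\omega,\tau}=(1-\omega)I_m\oplus I_n$, so Theorem 3.2 holds trivially with $\mu_{\max}=0$.)

To state the optimal parameters, define for $\mu>0$

$$\varphi(\mu)=\begin{cases} 2\sqrt\mu-\mu=1-(1-\sqrt\mu)^2 & \text{for OPR-A},\\[4pt] \dfrac{4\mu}{(1+\mu)^2}=1-\left(\dfrac{1-\mu}{1+\mu}\right)^2 & \text{for OPR-B}. \end{cases} \tag{3}$$

In both cases $\varphi$ is strictly increasing on $(0,1]$ and strictly decreasing on $[1,\infty)$, with $\varphi(1)=1$.

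**Theorem 3.3.** *Consider either OPR method, and for OPR-A assume $\mu_{\max}<4$. The semi-convergence factor has a unique minimizer over $\omega>0$, namely*

$$\omega_o=\min\{\varphi(\mu_{\min}),\varphi(\mu_{\max})\},$$

*and its minimum value is $r_o=\sqrt{1-\omega_o}<1$. If $\mu_o\in\{\mu_{\min},\mu_{\max}\}$ satisfies $\varphi(\mu_o)=\omega_o$, then $r_o=|1-\sqrt{\mu_o}|$ for OPR-A and $r_o=|1-\mu_o|/(1+\mu_o)$ for OPR-B.*

*Proof.* By (3), we have $0<\omega_o\le1$, the last sentence of the theorem holds, and $\omega_o\le\varphi(\mu_j)$ for all $j$. The discriminant of $p_\mu$ is

$$(\omega+\omega\tau\mu)^2-4\omega\tau\mu .$$

For both $\tau=1/\omega$ and $\tau=1$, it has the same sign as $\omega-\varphi(\mu)$.

*Let $\omega=\omega_o$.* No $p_{\mu_j}$ has positive discriminant, so $\nu=R=r_o$ by Lemmas 2.1(a) and 3.1. Moreover, $p_{\mu_o}$ has a real double root $\lambda_o$, and $|\lambda_o|=r_o<1$.

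*Let $\omega<\omega_o$.* Lemma 2.1(a) gives $\nu\ge R\ge\sqrt{1-\omega}>r_o$.

*Let $\omega>\omega_o$.* Keep the number $\lambda_o$ fixed, and write

$$\frac{p_{\mu_o}(\lambda_o)}{\omega\tau}=\frac{(1-\lambda_o)^2}{\omega\tau}-\frac{1-\lambda_o}{\tau}+\mu_o\lambda_o. \tag{4}$$

The right side vanishes at $\omega=\omega_o$. Since $1-\lambda_o>0$, it is strictly decreasing in $\omega$: for OPR-A only the second term varies, and for OPR-B only the first. Thus $p_{\mu_o}(\lambda_o)<0$, and Lemma 2.1(b) gives $\nu\ge R>|\lambda_o|=r_o$. □

We turn to the scaled preconditioner $Q_s=sQ$ with $s>0$, which replaces each $\mu_j$ by $\mu_j/s$. Set

$$r_*=\frac{\sqrt{\mu_{\max}}-\sqrt{\mu_{\min}}}{\sqrt{\mu_{\max}}+\sqrt{\mu_{\min}}},\qquad \omega_*=1-r_*^2=\frac{4\sqrt{\mu_{\min}\mu_{\max}}}{(\sqrt{\mu_{\max}}+\sqrt{\mu_{\min}})^2},$$

$$s_A=\left(\frac{\sqrt{\mu_{\min}}+\sqrt{\mu_{\max}}}{2}\right)^2,\qquad s_B=\sqrt{\mu_{\min}\mu_{\max}}.$$

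The acceleration theorem requires no upper bound on $\mu_{\max}$.

**Theorem 3.4.** *Let $s_*=s_A$ for OPR-A and $s_*=s_B$ for OPR-B. Then*

$$\varphi(\mu_{\min}/s_*)=\varphi(\mu_{\max}/s_*)=\omega_*, \tag{5}$$

*and for OPR-A both scaled eigenvalues lie in $(0,4)$. With the preconditioner $Q_{s_*}$, either method has optimal parameter $\omega_*$ and optimal semi-convergence factor $r_*$. Every other pair $(s,\omega)$ of positive numbers gives a strictly larger factor.*

*Proof.* The numbers $\mu_{\min}/s_*$ and $\mu_{\max}/s_*$ are

$$(1-r_*)^2\ \text{ and }\ (1+r_*)^2\quad\text{for OPR-A},\qquad \frac{1-r_*}{1+r_*}\ \text{ and }\ \frac{1+r_*}{1-r_*}\quad\text{for OPR-B}.$$

As $0\le r_*<1$, the first two lie in $(0,4)$. Substitution in (3) gives (5), and Theorem 3.3 then gives every assertion about $s=s_*$.

Note that $\mu_{\min}/s_*\le1\le\mu_{\max}/s_*$. Hence $\varphi(\mu_{\min}/s)<\omega_*$ if $s>s_*$, and $\varphi(\mu_{\max}/s)<\omega_*$ if $s<s_*$. In either case Theorem 3.3 shows that $\nu>r_*$ for all $\omega>0$, unless the method is OPR-A and $\mu_{\max}/s\ge4$. In that remaining case $\nu\ge1$ by Theorem 3.2 and Lemma 3.1. □

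The comparison with PU needs no outside result, because the known PU optimum [3, 13] is a consequence of Theorem 3.4.

**Corollary 3.5.** *The PU method with preconditioner $Q$ has the unique optimal pair $(\omega,\tau)=(\omega_*,1/s_B)$, with semi-convergence factor $r_*$. This optimal iteration coincides with both optimally scaled OPR iterations.*

*Proof.* Iteration (2) is OPR-B with $s=1/\tau$, and it is also OPR-A with $s=1/(\omega\tau)$. Apply Theorem 3.4 and the identity $s_B=\omega_*s_A$. □

**Remark 3.6.** Theorem 3.2 contains Theorems 3.10 and 3.14 of [11], Theorem 3.3 contains Theorems 3.11 and 3.15, and Theorem 3.4 contains Theorems 3.13 and 3.16. When $\ell=n$ the identity block is absent and $\nu$ is the spectral radius. The nonsingular results of [11] are therefore included as well.

**Remark 3.7.** For a real monic quadratic with $p(1)\ge0$, the method of [1] gives $R(p)\ge|1-\sqrt{p(1)}|$. This yields the lower bound $r_o$ for OPR-A, where $p_\mu(1)=\mu$. For OPR-B we have $p_\mu(1)=\omega\mu$. If $\mu_o<1$, the bound from $p_{\mu_o}$ then drops below $r_o$ as $\omega$ passes $\omega_o$. Evaluating at $\lambda_o$ instead of at $1$ is what allows (4) to treat both methods.

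## 4. Comparison with numerical results

We ran no new experiments. By Corollary 3.5, the optimal PU parameters must be $s_B/s_A$ and $1/s_B$. The table below computes these values from the rounded scaling factors in [11], for the smaller problem in each of its Tables 2 to 5. They agree with the PU parameters reported there to within $0.3\%$.

| Table in [11] | $s_A$ | $s_B$ | $s_B/s_A$ | reported $\omega_o$ | $1/s_B$ | reported $\tau_o$ |
|---|---|---|---|---|---|---|
| 2 | 0.4687 | 0.0444 | 0.0947 | 0.0949 | 22.52 | 22.49 |
| 3 | 29.42 | 7.185 | 0.2442 | 0.2442 | 0.1392 | 0.1392 |
| 4 | 0.6040 | 0.3396 | 0.5623 | 0.5622 | 2.9446 | 2.9447 |
| 5 | 28.24 | 7.028 | 0.2489 | 0.2489 | 0.1423 | 0.1423 |

Yun also observed that slightly increasing $s_*$ reduces the iteration counts. By Theorem 3.4, such a change strictly increases the semi-convergence factor, so the gain does not come from a smaller $\nu$. The difference between finite-step and asymptotic behavior of GSOR is studied by Chen, Jiang and Zheng [4].

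## 5. Conclusions

For symmetric positive definite $A$ and $Q$ and a consistent system (1), we have reproved Yun's semi-convergence, optimality and acceleration theorems. One change of variables replaces the index argument and the separate nonsingular theory. The sign of (4) replaces the root formulas and their derivatives for both methods. The same proof shows that the semi-convergence intervals are exact and that the optimal parameters and scaling factors are unique.
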